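# Rényi Pufferfish Privacy with Gaussian Mixture Priors: The Limits of Efficient Noise Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. calibrate Gaussian noise for Rényi Pufferfish Privacy (RPP) by coupling the components of two scalar Gaussian mixtures. We ask how much of this noise an efficient algorithm can remove, for explicitly given mixtures in arbitrary dimension, isotropic Gaussian noise and a fixed order $\alpha>1$.

No fixed percentage can be guaranteed. For every $\eta\in(0,1)$, it is NP-hard to distinguish priors that need no noise from priors that need a $1-\eta$ fraction of the variance prescribed by the multivariate coupling rule.

The optimal total variance can nevertheless be approximated. Let $\sigma^2$ bound the component covariances, and let $\theta_*^2$ be the optimal noise variance for budget $\epsilon-\delta$. We give a randomized algorithm that, with high probability, returns a variance $\theta^2$ attaining $(\alpha,\epsilon)$-RPP with $\theta^2+\sigma^2\le(1+\eta)(\theta_*^2+\sigma^2)$. For fixed $\eta$, its number of arithmetic operations is polynomial in the input size and $1/\delta$. Under the randomized Exponential Time Hypothesis, the degree of any polynomial-time algorithm with this guarantee must grow almost linearly in $1/\eta$, even for centered mixtures with equal weights.

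**Index Terms.** Rényi divergence, Pufferfish privacy, Gaussian mixture model, hardness of approximation, approximation scheme.

## I. Introduction

Pufferfish privacy [2] protects secrets that are correlated with a released query. Its Rényi version [3] bounds the divergence between the output distributions under two competing secrets. Once the priors are fixed, the designer of a Gaussian mechanism must find a small noise variance that meets this bound.

Yang et al. [1] solve this problem by binary search when both priors are scalar Gaussians. For Gaussian mixture models (GMMs) the divergence has no general closed form, so they replace it by an average over a transport plan between the components. The resulting rule is fast and extends directly to vector queries, such as the outputs of the Bayesian networks and Gaussian processes that motivate their work. However, it is only a sufficient condition. This leaves open whether a rule of polynomial cost can come close to the true minimum.

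Two obstacles appear in high dimension. Grid integration takes exponential time. Sampling alone gives no upper confidence bound, because the divergence is a moment of an unbounded likelihood ratio and can be infinite on account of a region that is almost never sampled.

In this work we prove lower bounds for this problem and an algorithm that complements them. We first compare one Gaussian with a mixture, and show that slightly more noise makes the tail of the privacy loss efficiently certifiable. We then pass to two mixtures, where the certificate makes sampling reliable. Throughout, the noise is isotropic Gaussian, the priors are explicit, and $\alpha>1$ is fixed.

Our contributions are the following.

1. In unbounded dimension, unless P = NP, no polynomial-time calibration that always preserves privacy can guarantee to save a fixed percentage of the transport rule's variance. This holds even if the saving is required only on priors that need no noise (Theorem V.3).
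2. For every fixed $\eta$, the optimal total variance $\theta^2+\sigma^2$ can be approximated within a factor $1+\eta$ by a randomized algorithm using polynomially many arithmetic operations. The benchmark has an inverse-polynomially smaller budget. The dimension, weights and means are unrestricted, and the covariances may be singular (Theorem IV.2).
3. Under the randomized Exponential Time Hypothesis (ETH), that guarantee cannot be obtained in time $f(\eta)\,n^{o(\eta^{-1}/\ln\eta^{-1})}$, even for centered mixtures with equal weights (Theorem V.4).

**Related Works.** Transport-based calibration began with [4] and was extended to RPP in [3]. The rule of [1] and the later $\alpha$-Wasserstein mechanism [5] reduce the noise further, again through sufficient conditions. Nielsen and Sun [6] bound divergences between univariate mixtures. Schuchardt and Kalinin [7] compare a spherical mixture with a single Gaussian. They prove #P-completeness of exact evaluation, and bound a mixture in the denominator by a geometric mean, as we also do. Monte Carlo accountants [8] estimate the hockey-stick divergence, whose integrand is bounded. Murtagh and Vadhan [9] pair hardness with approximation for optimal composition. We know of no earlier approximation scheme or inapproximability result for calibration under general multivariate GMM priors.

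Our algorithm combines Gaussian entropy contraction [10], Gaussian rounding of a convex relaxation [11], and subspace enumeration [12]. The first lower bound uses the known hardness of norm maximization over polytopes [13], [14]. The second starts from Clique, as does the parameterized hardness of norm maximization [15].

**Notation.** We write $t=\theta^2$, $\beta=\alpha-1$ and $P_t=P*\mathcal N(0,tI)$. Densities use the corresponding lower-case letters. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\Pi_E$ is the orthogonal projection onto $E$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Implied constants may depend on $\alpha$.

**Organization.** Section II states the problem. Section III treats a Gaussian against a mixture, and Section IV treats two mixtures. Section V proves the lower bounds and can be read directly after Section II. Section VI concludes.

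## II. Preliminaries

**Rényi Pufferfish Privacy.** An instance is a finite list of ordered pairs $(P,Q)$ of distributions on $\mathbb R^d$. Each pair gives the query distributions under two competing secrets and one prior belief. Adding $\mathcal N(0,tI)$ attains $(\alpha,\epsilon)$-RPP if every pair satisfies
$$D_\alpha(P_t\|Q_t)=\frac1\beta\ln\int p_t^{\alpha}q_t^{-\beta}\le\epsilon .$$
The divergence is non-increasing in $t$ by data processing. Let $t^*(\epsilon)$ be the infimum of the feasible $t>0$.

**Gaussian Mixture Model.** Each prior has at most $K$ components, where $K\ge2$. Every component covariance is at most $\sigma^2I$ for a given $\sigma>0$. All inputs are rational, with total bit length $n$.

For the algorithm we count real arithmetic operations, including elementary functions, symmetric eigendecompositions and Gaussian samples. We do not track rounding errors. The lower bounds are in the Turing model.

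**Transport Rule.** Let $P=\sum_kw_kG_k$ and $Q=\sum_lv_lQ_l$, and let $\pi$ couple the weights. By joint convexity of $p^\alpha q^{-\beta}$, a sufficient condition for privacy is
$$\sum_{k,l}\pi_{kl}\exp\big(\beta D_\alpha(G_{k,t}\|Q_{l,t})\big)\le e^{\beta\epsilon}.\tag{1}$$
Given a coupling for each pair, let $t_\pi(\epsilon)$ be the infimum of the $t$ satisfying (1) for all pairs. The Gaussian divergence formula gives $t^*\le t_\pi\le2^{\mathrm{poly}(n)}$. Theorem IV.1 of [1] is (1) with $d=1$, a particular $\pi$, and a further upper bound on each term.

The rule has no approximation guarantee, even for $d=1$. Give $\mathcal N(\pm\mu,1)$ the weights $\frac12\pm w$ in $P$ and equal weights in $Q$. For small fixed $w$ we have $t^*(\epsilon/2)=0$. Every coupling moves mass at least $w$ between the two means, so
$$1+t_\pi(\epsilon)\ge \frac{2\alpha\beta\mu^2}{\beta\epsilon+\ln(1/w)}.$$
This is unbounded in $\mu$, whereas our algorithm with $\delta\le\epsilon/2$ returns $t\le\eta$.

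**Standard Facts.** We use the following.

- **(F1)** $\ln\mathbb E_Ge^f\ge\mathbb E_\nu f-\mathrm{KL}(\nu\|G)$.
- **(F2)** Let $\Omega$ be symmetric with $\|\Omega\|\le1$, and let $X\sim\nu$ and $X'\sim\gamma$ be independent. The law $\nu'$ of $\Omega X+(I-\Omega^2)^{1/2}X'$ satisfies $\mathrm{KL}(\nu'\|\gamma)\le\|\Omega\|^2\mathrm{KL}(\nu\|\gamma)$. For scalar $\Omega$ this is the entropy decay implied by the logarithmic Sobolev inequality [10]. The general case follows by data processing through the channel with matrix $\Omega/\|\Omega\|$.
- **(F3)** If two Gaussian densities $f,f'$ have covariances at most $sI$ and means differing by $\Delta$, then $\int\sqrt{ff'}\le e^{-|\Delta|^2/(8s)}$.

## III. RPP with a Gaussian Prior against a Mixture

In Sections III and IV we rescale so that $\sigma=1$. Fix $\eta\in(0,1]$ and $t>0$, and put
$$s=\eta(1+t),\qquad t'=t+s,\qquad b=(1+\eta)\beta .$$
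Thus $1+t'=(1+\eta)(1+t)$.

Let $G=\mathcal N(\mu,\Sigma)$ and $Q=\sum_lv_lQ_l$, where $Q_l$ has covariance $\Gamma_l$. Write $F=D_\alpha(G_t\|Q_t)$. Our aim is to certify the tail of the privacy loss at variance $t'$ whenever $F$ is small.

The map $z(x)=\mu+(\Sigma+t'I)^{1/2}x$ sends $\gamma$ to $G_{t'}$. Define
$$H_l(x)=\ln\frac{g_{t'}(z(x))}{v_l\,q_{l,t'}(z(x))},\qquad H(x)=\min_lH_l(x)\ \ge\ \ln\frac{g_{t'}}{q_{t'}}(z(x)).\tag{2}$$
Each $H_l$ is a quadratic polynomial with Hessian
$$A_l=(\Sigma+t'I)^{1/2}(\Gamma_l+t'I)^{-1}(\Sigma+t'I)^{1/2}-I.$$
Since $0\preceq A_l+I\preceq(1+1/t')I$ and $t'\ge\eta$, we have $\|A_l\|\le1/\eta$. For a probability vector $\lambda$, write $H_\lambda=\sum_l\lambda_lH_l$ and $A_\lambda=\sum_l\lambda_lA_l$.

### A. A Convex Lower Bound on the Divergence

For $M\ge2$, let $\psi_M(a)=\max_{0<v\le M}\frac12(av-v+1+\ln v)$. For a center $y\in\mathbb R^d$, define
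$$\Phi(y,\lambda)=b\sum_l\lambda_l\Big(H_l(y)+\frac\eta{16}|\nabla H_l(y)|^2\Big)-\frac{|y|^2}2+\operatorname{tr}\psi_M(bA_\lambda).$$
Equivalently, with $\nu=\mathcal N(y,S)$,
$$\Phi(y,\lambda)=\max_{0\prec S\preceq MI}\Big\{b\sum_l\lambda_l\Big(\mathbb E_\nu H_l+\frac\eta{16}|\nabla H_l(y)|^2\Big)-\mathrm{KL}(\nu\|\gamma)\Big\}.\tag{3}$$
Indeed, Hadamard's inequality shows that the maximizing $S$ can be taken diagonal in an eigenbasis of $A_\lambda$. In particular, $\Phi$ is convex in $\lambda$.

**Proposition III.1.** For every $y$,
$$\min_\lambda\Phi(y,\lambda)\le bF+\frac{34\,bM\ln K}{\eta}.$$

*Proof.* The expression in (3) is linear in $\lambda$ and concave in $S$. By the minimax theorem, it suffices to show that each $\nu=\mathcal N(y,S)$ with $0\prec S\preceq MI$ satisfies
$$F\ge\min_l\Big(\mathbb E_\nu H_l+\frac\eta{16}|\nabla H_l(y)|^2\Big)-\frac{\mathrm{KL}(\nu\|\gamma)}b-\frac{34M\ln K}\eta.\tag{4}$$

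*Step 1: reversing the extra noise.* Let $B(\cdot|z)$ be the conditional density of $U\sim G_t$ given $U+\mathcal N(0,sI)=z$. Define $B_l$ in the same way from $Q_{l,t}$.

Now draw $x\sim\nu$, and then $U\sim B(\cdot|z(x))$. After whitening $U$ with respect to $G_t$, this is the channel of (F2) with
$$\Omega^2=(\Sigma+tI)(\Sigma+t'I)^{-1}\preceq I/(1+\eta).$$
Hence (F1) and (F2) give
$$F\ge\mathbb E\ln\frac{g_t}{q_t}(U)-\frac{\mathrm{KL}(\nu\|\gamma)}b.\tag{5}$$

*Step 2: gaining a gradient term.* By Bayes' rule,
$$\frac{q_t}{g_t}(U)=\sum_le^{-H_l(x)}\frac{B_l(U|z(x))}{B(U|z(x))}.$$
Jensen's inequality and subadditivity of the square root yield
$$\mathbb E\Big[\ln\frac{g_t}{q_t}(U)\,\Big|\,x\Big]\ge-2\ln\sum_le^{-H_l(x)/2}\int\sqrt{BB_l}.$$
Both conditional laws are Gaussian with covariance at most $sI$. Their means are $z+s\nabla\ln g_{t'}(z)$ and $z+s\nabla\ln q_{l,t'}(z)$, which differ by $s(\Sigma+t'I)^{-1/2}\nabla H_l(x)$. Since $s/(1+t')\ge\eta/2$, (F3) gives
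$$\mathbb E\Big[\ln\frac{g_t}{q_t}(U)\,\Big|\,x\Big]\ge\min_lf_l(x)-2\ln K,\qquad f_l=H_l+\frac\eta8|\nabla H_l|^2.\tag{6}$$

*Step 3: absorbing the fluctuations.* We have $\nabla f_l=(I+\frac\eta4A_l)\nabla H_l$. Thus $|\nabla f_l|^2\le2|\nabla H_l|^2$ and $\|\nabla^2f_l\|\le2/\eta$. Under $\nu$ we can therefore write
$$f_l-\mathbb Ef_l=\sum_i\big(a_i\chi_i+\tfrac12c_i(\chi_i^2-1)\big)$$
with independent standard normal $\chi_i$, where $|c_i|\le2M/\eta$ and
$$\sum_i(a_i^2+c_i^2)=\mathbb E|S^{1/2}\nabla f_l|^2\le2M\,\mathbb E|\nabla H_l|^2.$$
Take $h=\eta/(32M)$, so that $|hc_i|\le1/16$. Then
$$\begin{aligned}\ln\mathbb Ee^{-h(f_l-\mathbb Ef_l)}&=\sum_i\Big(\frac{hc_i-\ln(1+hc_i)}2+\frac{h^2a_i^2}{2(1+hc_i)}\Big)\\&\le h^2\sum_i(a_i^2+c_i^2)\le\frac{h\eta}{16}\mathbb E|\nabla H_l|^2.\end{aligned}$$
Consequently,
$$\mathbb E\min_lf_l\ge-\frac1h\ln\sum_l\mathbb Ee^{-hf_l}\ge\min_l\Big(\mathbb EH_l+\frac\eta{16}\mathbb E|\nabla H_l|^2\Big)-\frac{\ln K}h.$$
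Finally, $\mathbb E|\nabla H_l|^2\ge|\nabla H_l(y)|^2$. Together with (5) and (6), this proves (4). ∎

### B. Determining the Centers

Define the upper quantile
$$u(R)=\sup\{u:\gamma(bH\ge u)\ge e^{-R}\}.$$
We now bound $u(R)$ using $\Phi$ at a set of centers whose size does not depend on $d$. Set
$$\xi=\frac{\eta^2}{10^4\alpha},\quad r=\Big\lceil\frac{5\ln K}\xi\Big\rceil,\quad J=\Big\lceil\frac{11}\xi\Big\rceil,\quad m=(J+1)(r+2),\quad R_0=\frac{32m}\eta\ln\frac1\xi.$$
For $R\ge R_0$, take $M=\xi R/\ln K$. Then $M\ge2$, $rM\ge5R$ and $b\xi/\eta\le\eta/5000$.

Build a tree of depth at most $J$ with root $y=0$. At a node $y$, do the following.

1. Find $\lambda_y$ minimizing $\Phi(y,\cdot)$ to within an additive error of $1$.
2. Let $E_y$ be spanned by $y$, $\nabla H_{\lambda_y}(y)$, and the top $\min(r,d)$ eigenvectors of $A_{\lambda_y}$.
3. If the depth is less than $J$, take a cubic lattice in $E_y$ with spacing $\sqrt{\xi R/\dim E_y}$. Create a child $y+e$ for each lattice point $e$ with $|e|\le3\sqrt R$ and $|y+e|\le6\sqrt R$.

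Let $\Psi(R)$ be the maximum of $\Phi(y,\lambda_y)$ over all nodes.

The lattice has covering radius $\frac12\sqrt{\xi R}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so comparing volumes bounds the number of children by $(160/\xi)^{(r+2)/2}$. The number $N$ of nodes is thus at most $(160/\xi)^{m/2}$, and
$$2N\,2^{m/2}\le\xi^{-m}\le e^{\eta R/32}.\tag{7}$$

**Proposition III.2.** For $R\ge R_0$,
$$\Psi(R)\le bF+\frac{\eta R}8\qquad\text{and}\qquad u(R)\le\Psi(R)+\Big(1+\frac\eta8\Big)R.$$

*Proof.* The first inequality follows from Proposition III.1, because $34b\xi R/\eta+1\le\eta R/8$. We prove the second.

*Step 1: covering.* For a node $y$, let $W_y$ be the span of the spaces $E_{y'}$ along the path from the root to $y$, inclusive. Then $y\in W_y$ and $\dim W_y\le m$.

Call $x$ *regular* if $|\Pi_{W_y}x|^2\le8R$ for every node. Since $\mathbb E_\gamma e^{|\Pi_{W_y}x|^2/4}\le2^{m/2}$, (7) shows that the irregular points have measure at most $e^{-R}/2$.

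We claim that each regular $x$ has a node $y$ with
$$|\Pi_{E_y}(x-y)|^2\le\xi R.\tag{8}$$
Walk down from the root, maintaining $\Delta:=|x|^2-|x-y|^2\ge\frac34j\xi R$ at depth $j$. At the current node,
$$|\Pi_{W_y}(x-y)|^2=|\Pi_{W_y}x|^2-\Delta\le8R-\Delta .$$
Hence $j<J$, and $p=\Pi_{E_y}(x-y)$ has norm at most $\sqrt{8R}$.

If (8) fails, let $e$ be the lattice point nearest to $p$, so that $|e|\le3\sqrt R$. Moving to $y+e$ increases $\Delta$ by $|p|^2-|p-e|^2\ge\frac34\xi R$. Moreover,
$$|y+e|\le|\Pi_{W_y}x|+|\Pi_{W_y}(x-y-e)|\le2\sqrt{8R}<6\sqrt R,$$
so $y+e$ is a child of $y$. The depth stays below $J$, so the walk stops and the claim follows.

*Step 2: conditioning.* Suppose $\gamma(bH\ge u)\ge e^{-R}$. For some node $y$, the set on which both $bH\ge u$ and (8) hold has measure at least $e^{-R}/(2N)$. Let $\nu$ be $\gamma$ conditioned on this set, and write $\lambda=\lambda_y$. By (7) and $H\le H_\lambda$,
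$$\mathrm{KL}(\nu\|\gamma)\le(1+\eta/32)R,\qquad u\le b\,\mathbb E_\nu H_\lambda.\tag{9}$$

Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A_\lambda$. Let $X_i$ be the second moment under $\nu$ of $x-y$ along the $i$-th eigenvector, and put $\bar x=\mathbb E_\nu(x-y)$. The differential entropy of $\nu$ is at most $\frac12\sum_i\ln(2\pi eX_i)$. Therefore
$$\mathrm{KL}(\nu\|\gamma)\ge\frac{|y|^2}2+\langle y,\bar x\rangle+\frac12\sum_i(X_i-1-\ln X_i).\tag{10}$$
Expanding $H_\lambda$ around $y$ gives
$$\begin{aligned}b\,\mathbb E_\nu H_\lambda-\mathrm{KL}(\nu\|\gamma)\le{}&bH_\lambda(y)-\frac{|y|^2}2+\langle b\nabla H_\lambda(y)-y,\bar x\rangle\\&+\frac12\sum_i(ba_iX_i-X_i+1+\ln X_i).\end{aligned}\tag{11}$$

*Step 3: the linear term.* Both $y$ and $\nabla H_\lambda(y)$ lie in $E_y$, and $|\Pi_{E_y}\bar x|\le\sqrt{\xi R}$ by (8). Using $|y|\le6\sqrt R$, the AM–GM inequality and convexity of $|\cdot|^2$, we get
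$$\langle b\nabla H_\lambda(y)-y,\bar x\rangle\le\frac{b\eta}{16}\sum_l\lambda_l|\nabla H_l(y)|^2+\frac{4b\xi R}\eta+6\sqrt\xi\,R.\tag{12}$$

*Step 4: the quadratic term.* Put $h_i=(ba_i-1+1/M)_+$. This sequence is non-increasing and bounded by $b/\eta$. We have
$$\tfrac12(ba_iX_i-X_i+1+\ln X_i)\le\psi_M(ba_i)+\tfrac12h_i(X_i-M).\tag{13}$$
Indeed, the left side is concave in $X_i$. If $h_i=0$, its global maximum lies in $(0,M]$. Otherwise the right side is its tangent at $M$.

Next, $(X-2)_+\le2(X-1-\ln X)$ for all $X>0$, and $|y|^2/2+\langle y,\bar x\rangle\ge-\xi R/2$. Thus (9) and (10) give
$$\sum_i(X_i-M)_+\le4\big(\mathrm{KL}(\nu\|\gamma)+\xi R/2\big)\le5R\le rM.$$
By (8), $\sum_{i\le r}X_i\le\xi R$. For $d>r$ it follows that
$$\sum_ih_i(X_i-M)\le h_1\sum_{i\le r}X_i-rMh_r+h_r\sum_{i>r}(X_i-M)_+\le\frac{b\xi R}\eta.\tag{14}$$
For $d\le r$ the same bound is immediate.

Combining (9) with (11)–(14),
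$$u\le\Phi(y,\lambda_y)+R\Big(1+\frac\eta{32}+6\sqrt\xi+\frac{9b\xi}{2\eta}\Big)\le\Psi(R)+\Big(1+\frac\eta8\Big)R.\qquad∎$$

### C. Tail Certificate

**Theorem III.3.** Given $\tau\ge0$, there is a deterministic test with the following properties.

1. It accepts if $D_\alpha(G_t\|Q_t)\le\tau$.
2. If it accepts, then for all $R\ge R_0$,
$$\Pr_{Z\sim G_{t'}}\Big[\Big(\frac{g_{t'}}{q_{t'}}(Z)\Big)^{\beta}>e^{\beta\tau+(1-\eta/4)R}\Big]\le e^{-R}.\tag{15}$$

For $t,\tau\le2^{\mathrm{poly}(n)}$, it uses $K^{O(\eta^{-5})}\mathrm{poly}(n)$ operations.

*Proof.* We first describe $u(R)$ for large $R$. Let $\kappa=\max_{|x|\le1}\min_lb\,x^TA_lx$, attained at $x^*$. The test does not compute $\kappa$. Let $\Lambda\ge1$ bound all of $b|H_l(0)|$, $b|\nabla H_l(0)|$ and $b\|A_l\|$. For $R\ge5d^2$,
$$u(R)=\kappa R+O(\Lambda d\sqrt R),\tag{16}$$
with an absolute constant. For the upper bound, every set of measure at least $e^{-R}$ meets the centered ball of radius $\sqrt{2R}+\sqrt d+1$, by Gaussian concentration. For the lower bound, the unit ball around $(\sqrt{2R}-3d)x^*$ has measure at least
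$$(2\pi d)^{-d/2}e^{-(\sqrt{2R}-2d)^2/2}\ge e^{-R}.$$
Bounding $bH$ on these two balls proves (16).

We can therefore compute $\bar R\ge\max(R_0,16b\tau/\eta)$, with $\ln\bar R$ polynomial in $n$ and $1/\eta$, such that $|u(R)-\kappa R|\le\eta R/16$ for all $R\ge\bar R$.

Take $R_j=R_0(1+\eta/8)^j$, stopping at the first value that is at least $\bar R$. Accept if $\Psi(R_j)\le b\tau+\eta R_j/8$ for every $j$. Proposition III.2 gives the first property.

If the test accepts, the same proposition gives $u(R_j)\le b\tau+(1+\eta/4)R_j$. Since $u$ is non-decreasing,
$$u(R)\le b\tau+(1+\eta/2)R\tag{17}$$
throughout the range of the grid. The last grid point gives $\kappa\le1+3\eta/8$, so (17) also holds beyond it. Now (15) follows from (2) and $(1+\eta/2)/(1+\eta)\le1-\eta/4$.

Each tree has at most $\xi^{-m}=K^{O(\eta^{-5})}$ nodes, and lattice points in a ball can be listed one coordinate at a time. At each node we minimize an explicit convex function over the simplex. The logarithm of its Lipschitz constant is polynomially bounded, so the ellipsoid method takes polynomially many operations. ∎

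## IV. RPP with Gaussian Mixture Priors

### A. Estimating the Divergence

With the tails certified, a truncated sample mean has a known error.

**Proposition IV.1.** Let $0<\delta<\epsilon$, $\delta\le1$, $\zeta\in(0,1)$ and $t\le2^{\mathrm{poly}(n)}$. For two GMMs there is a randomized test that, with probability at least $1-\zeta$, satisfies both of the following.

1. It accepts if $D_\alpha(P_t\|Q_t)\le\epsilon-\delta$.
2. It rejects if $D_\alpha(P_{t'}\|Q_{t'})>\epsilon$.

It uses $K^{O(\eta^{-6})}\delta^{-O(1/\eta)}\mathrm{poly}(n,\ln\frac1\zeta)$ operations.

*Proof.* Write $P=\sum_kw_kG_k$ with $w_k>0$. Apply Theorem III.3 to each pair $(G_k,Q)$ with
$$\tau_k=\epsilon+\frac\alpha\beta\ln\frac1{w_k},$$
and reject if any of these tests rejects. Since $p_t\ge w_kg_{k,t}$, they all accept when $D_\alpha(P_t\|Q_t)\le\epsilon$.

Suppose they all accept. Partition $\mathbb R^d$ into sets $C_k$ according to the first index maximizing $w_kg_{k,t'}$. For independent $Z_k\sim G_{k,t'}$, let
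$$V_k=e^{-\beta\epsilon}\,\mathbf 1\{Z_k\in C_k\}\,\frac{p_{t'}^{\alpha}q_{t'}^{-\beta}}{g_{k,t'}}(Z_k).$$
Then
$$\sum_k\mathbb EV_k=e^{\beta(D_\alpha(P_{t'}\|Q_{t'})-\epsilon)}.\tag{18}$$
On $C_k$ we have $p_{t'}\le Kw_kg_{k,t'}$. Hence (15) gives $\Pr[V_k>K^\alpha e^{(1-\eta/4)R}]\le e^{-R}$ for $R\ge R_0$. Put
$$\delta'=\frac{1-e^{-\beta\delta}}3,\qquad R'=\max\Big\{R_0,\ \frac4\eta\ln\frac{4K^{\alpha+1}}{\eta\delta'}\Big\},\qquad T=K^\alpha e^{(1-\eta/4)R'}.$$
Integrating the tail bound,
$$\sum_k\mathbb E(V_k-T)_+\le K^{\alpha+1}\int_{R'}^\infty e^{-\eta R/4}\,dR\le\delta'.$$

By Hoeffding's inequality, $O((KT/\delta')^2\ln(2/\zeta))$ samples estimate $\sum_k\mathbb E\min(V_k,T)$ within $\delta'$, with probability at least $1-\zeta$. Accept if the estimate is at most $1-2\delta'$.

Suppose the estimate is accurate. If the test accepts, (18) is at most $1$, which gives the second property. If $D_\alpha(P_t\|Q_t)\le\epsilon-\delta$, data processing bounds (18) by $1-3\delta'$, which gives the first. The operation count follows from $R_0=O(\eta^{-6}\ln K)$. ∎

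### B. Mechanism Design

> **Algorithm 1: Calibration of the noise variance**
>
> 1. Set $t_j=(1+\eta/3)^j-1$ for $j\ge1$.
> 2. For $j=1,2,\dots$, run the test of Proposition IV.1 on every pair, with accuracy $\eta/3$, $t=t_j$ and $t'=t_{j+1}$.
> 3. Return $\hat t=t_{j+1}$ as soon as all pairs accept, or $t_j$ exceeds a precomputed upper bound $2^{\mathrm{poly}(n)}$ on $t^*(\epsilon-\delta)$.

**Theorem IV.2 (Approximation Scheme).** Fix $\alpha>1$. Consider a finite list of pairs of GMMs in any dimension, with at most $K$ components each and covariances at most $\sigma^2I$. Let $\eta\in(0,1]$, $0<\delta<\epsilon$, $\delta\le1$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, Algorithm 1 returns $\hat t$ such that adding $\mathcal N(0,\hat tI)$ attains $(\alpha,\epsilon)$-RPP and
$$\hat t+\sigma^2\le(1+\eta)\big(t^*(\epsilon-\delta)+\sigma^2\big).\tag{19}$$
It uses $K^{O(\eta^{-6})}\delta^{-O(1/\eta)}\mathrm{poly}(n,\ln\frac1\zeta)$ arithmetic operations.

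*Proof.* There are at most $\mathrm{poly}(n)/\eta$ tests. Divide the failure probability among them, and suppose none fails. Either stopping condition then ensures privacy.

The algorithm stops no later than the first $j$ with $t_j>t^*(\epsilon-\delta)$. Therefore
$$1+\hat t\le(1+\eta/3)^2\big(1+t^*(\epsilon-\delta)\big).$$
Since $(1+\eta/3)^2\le1+\eta$, undoing the scaling gives (19). ∎

The failure probability concerns only the coins used in calibration, which are independent of the data. On success, the budget $\epsilon$ is met with no relaxation.

## V. Lower Bounds

We show that the term $\sigma^2$ in (19) cannot be removed, and that the degree of the running time must depend on $\eta$. Both constructions use the two ordered pairs $(P,Q)$ and $(Q,P)$, where
$$G=\mathcal N(0,I),\qquad Q=\frac1L\sum_{l=1}^L\mathcal N(0,\Gamma_l),\qquad P=(1-w)Q+wG.\tag{20}$$
The function $g_t^\alpha q_{l,t}^{-\beta}$ is a positive multiple of $e^{-\mathcal E_l/2}$, where
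$$\mathcal E_l(x)=\frac{\alpha|x|^2}{1+t}-\beta\,x^T(\Gamma_l+tI)^{-1}x.$$

**Proposition V.1.** If $w>0$ and some $x$ has $\mathcal E_l(x)<0$ for all $l$, then $D_\alpha(P_t\|Q_t)=\infty$.

*Proof.* The inequalities hold on an open cone. On that cone, $p_t^\alpha q_t^{-\beta}\ge w^\alpha\min_lg_t^\alpha q_{l,t}^{-\beta}$ is bounded below by a positive constant. ∎

### A. Hardness of Improving the Transport Rule

We use the hardness of Label Cover [16], [17]. An instance is a bipartite graph on $U\cup V$, regular on the $V$ side, with a map $f_e:[m]\to[m]$ on each edge. A labeling satisfies $e=(u,v)$ if $f_e$ sends the label of $u$ to that of $v$. For every $\iota\in(0,1)$ there is an $m$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\iota$ fraction of the edges.

The next statement is a form of the known hardness of norm maximization [13], [14]. We include a proof of the version we need.

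**Proposition V.2.** Fix $C>1$. Given rational vectors $a_1,\dots,a_L$ of norm at most $1$ and a rational $\omega_0\in(0,1]$, it is NP-hard to distinguish $\omega\ge\omega_0$ from $\omega\le\omega_0/C$, where
$$\omega=\min_{|x|=1}\max_l\langle a_l,x\rangle^2.$$

*Proof.* Take a rational $\iota\le1/(5C)$ and put $h=\iota/(m|U|)$. Introduce vectors $x_u,z_v\in\mathbb R^m$, subject to
$$\|x_u\|_1\le h,\qquad\Big|z_v(j)-\frac1h\sum_{i\in f_e^{-1}(j)}x_u(i)\Big|\le h$$
for all $u$, all edges $e=(u,v)$ and all $j$. As $m$ is constant, these are polynomially many constraints of the form $|\langle a_l,x\rangle|\le1$. The largest squared norm of a feasible point is $1/\omega$.

A satisfying labeling gives a feasible point of squared norm at least $|V|$, using coordinate vectors for $z_v$ and $x_u/h$.

Conversely, every feasible point has $\|z_v\|_1\le2$. Independently give $u$ the label $i$ with probability at least $|x_u(i)|/h$, and $v$ the label $j$ with probability at least $|z_v(j)|/2$. An edge at $v$ is satisfied with probability at least
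$$\frac12\sum_j|z_v(j)|\big(|z_v(j)|-h\big)\ge\frac{|z_v|^2}2-h.$$
If no labeling satisfies more than an $\iota$ fraction, the squared norm of the point is therefore at most $4\iota|V|+|U|h^2\le5\iota|V|$. A common rescaling of the $a_l$ completes the proof. ∎

**Theorem V.3.** Fix rational $\alpha>1$, $\epsilon>0$ and $\eta\in(0,1)$. For centered GMMs of unbounded dimension with covariances between $\frac\beta{2\alpha}I$ and $I$, it is NP-hard to distinguish the following cases.

1. No noise is needed, even at half the budget: $t^*(\epsilon/2)=0$.
2. The transport rule is nearly optimal: $t^*(\epsilon)\ge(1-\eta)\,t_\pi(\epsilon)$ for every choice of couplings.

Moreover, unless P = NP, no polynomial-time algorithm always returns a variance attaining $(\alpha,\epsilon)$-RPP and returns at most $(1-\eta)\,t_\pi(\epsilon)$ in case 1, whichever couplings $\pi$ are used for comparison.

*Proof.* Put $\eta'=\eta/3$, and take an instance of Proposition V.2 with $C>4\alpha^2/(\beta\eta')$. Its dimension is at least $2$. For a small rational constant $\kappa\le1/\alpha$, use (20) with
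$$t_0=\frac{\beta\kappa\omega_0}2,\qquad c=\frac{\beta-t_0}\alpha,\qquad\Gamma_l=cI+\kappa a_la_l^T.$$
Then $c\ge\beta/(2\alpha)$ and $c+\kappa\le1$. We take $w=2^{-\mathrm{poly}}$ small enough for the explicit bounds below. The Sherman–Morrison formula gives
$$(c+t)\,\mathcal E_l(x)=\frac{t-t_0}{1+t}|x|^2+\frac{\beta\kappa\langle a_l,x\rangle^2}{c+t+\kappa|a_l|^2}.\tag{21}$$

*The transport rule.* Two components of $Q_t$ differ only on a subspace of dimension at most $2$. There, both covariances lie between $(c+t)I$ and $(c+t+\kappa)I$. We can thus choose $\kappa$, depending only on $\alpha$ and $\epsilon$, so that their divergence is at most $\epsilon/2$ for all $t\ge0$.

At $t=(1+\eta')t_0$, (21) gives $\mathcal E_l(x)\ge\eta't_0|x|^2/(1+t)^2$. Integrating this, and using $q_{l,t}\le c^{-d/2}g_t$ for the other direction, we obtain
$$e^{\beta D_\alpha(G_t\|Q_{l,t})}\le\Big(\frac{1+t}{\eta't_0}\Big)^{d/2},\qquad e^{\beta D_\alpha(Q_{l,t}\|G_t)}\le c^{-\beta d/2}.$$
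Under any coupling, the terms of (1) involving $G$ have total mass $w$. For small $w$, condition (1) therefore holds in both directions, and
$$t_\pi(\epsilon)\le(1+\eta')t_0.\tag{22}$$

*The case $\omega\ge\omega_0$.* At $t=0$, (21) gives $\max_l\mathcal E_l(x)\ge t_0|x|^2$. Since $q\ge q_l/L$ and $\det\Gamma_l\le1$,
$$\int g^\alpha q^{-\beta}\le L^\beta t_0^{-d/2}.$$
By convexity, $e^{\beta D_\alpha(P\|Q)}\le1+wL^\beta t_0^{-d/2}$. Also $q/p\le1/(1-w)$. For small $w$ both divergences are at most $\epsilon/2$, which is case 1.

*The case $\omega\le\omega_0/C$.* Let $x$ be a unit vector attaining $\omega$. For $t\le(1-\eta')t_0$ and every $l$, (21) gives
$$(c+t)\,\mathcal E_l(x)\le-\frac{\eta't_0}\alpha+\frac{4\alpha t_0}{\beta C}<0.$$
By Proposition V.1, $t^*(\epsilon)\ge(1-\eta')t_0$. With (22), this is case 2.

Finally, $(1-\eta)(1+\eta')<1-\eta'$. Comparing the output of the supposed algorithm with $(1-\eta')t_0$ would therefore distinguish the two cases. ∎

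These instances have one exponentially small weight, and their required noise is small compared with $\sigma^2$. The next construction has equal weights and a noise gap independent of the input size.

### B. Dependence on the Accuracy

Under ETH, $k$-Clique on $N$ vertices cannot be solved in time $f(k)N^{o(k)}$ for any computable $f$ [18]. The same reduction excludes bounded-error algorithms under randomized ETH.

**Theorem V.4.** Fix rational $\alpha>1$ and $\epsilon>0$. Given a graph on $N$ vertices and $2\le k\le N$, one can construct two centered GMMs in time $N^{O(\ln k)}$. They have equal weights (with repeated components allowed), dimension $O(k\ln N)$ and covariances at most $2I$, and they satisfy the following.

1. If there is no $k$-clique, then $|\ln(p/q)|\le\epsilon/2$ everywhere.
2. If there is a $k$-clique, then $D_\alpha(P_t\|Q_t)=\infty$ for all $t\le\beta/(200\alpha k)$.

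Hence, under randomized ETH, no algorithm attains the guarantee of Theorem IV.2 in time $f(\eta)\,n^{o(\eta^{-1}/\ln\eta^{-1})}$ with $f$ computable, even for $\delta=\min(1,\epsilon/2)$ and $\zeta=1/3$.

*Proof.* *Construction.* Assign unit vectors $c_v\in\{\pm m^{-1/2}\}^m$ to the vertices, with $|\langle c_u,c_v\rangle|\le1/2$ for $u\ne v$. Each vector excludes at most a $2e^{-m/8}$ fraction of the cube, so a greedy search succeeds with $m=O(\ln N)$. Let
$$\mathcal G=\{\pm(c_u,c_v)/\sqrt2:\ u\text{ is adjacent to }v\}\subset S^{2m-1}.$$
Choose a rational $h>0$ with
$$\frac\beta{1600\alpha k}\le h^2\le\frac\beta{400\alpha k}.$$
Normalized rational lattice points give an $(h/2)$-net of $S^{2m-1}$ of size $(O(1/h))^{2m}=N^{O(\ln k)}$. Keep the net points at distance at least $1/10$ from $\mathcal G$. Some are kept, since every $(c_v,0)$ is at distance at least $1/\sqrt2$ from $\mathcal G$.

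Write $x=(x_1,\dots,x_k)\in(\mathbb R^m)^k$ and $x_{ij}=(x_i,x_j)$. For each $i<j$ and each kept point $a$, create a centered Gaussian with:

- variance $2$ along $a$ in the blocks $i,j$;
- variance $h^2$ on the orthogonal complement of $a$ in those blocks;
- variance $1$ on all other blocks.

These covariances are rational. Let $L$ be their number, and use (20) with $w=1/(\ell L+1)$, where $\ell=\lceil2/\epsilon\rceil$. Repeating each component of $Q$ exactly $\ell$ times presents $P$ with equal weights. Below, $x^\perp$ denotes the part of $x_{ij}$ orthogonal to $a$.

*No clique.* Take $x$ with all blocks nonzero. Suppose that every $x_{ij}/|x_{ij}|$ is within $1/5$ of $\mathcal G$. Each such approximation places $x_i$ and $x_j$ within angle $\arcsin(\sqrt2/5)<30^\circ$ of the lines of two adjacent vertices. Distinct vertex lines are at least $60^\circ$ apart, so each block determines a unique vertex. These vertices form a $k$-clique, a contradiction.

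Some $x_{ij}/|x_{ij}|$ is therefore farther than $1/5$ from $\mathcal G$, and its nearest net point $a$ was kept. For the corresponding component, $|x^\perp|\le\frac h2|x_{ij}|$ and $\langle a,x_{ij}\rangle^2\ge\frac12|x_{ij}|^2$. Its covariance has determinant $2h^{4m-2}\le1$, so
$$2\ln\frac{q_l(x)}{g(x)}\ge\frac12\langle a,x_{ij}\rangle^2-\frac{|x^\perp|^2}{h^2}\ge0.$$
By continuity, $g\le Lq$ everywhere. It follows that $p/q$ and $q/p$ are both at most $1+1/\ell\le e^{\epsilon/2}$.

*A clique.* Let $x=(c_{v_1},\dots,c_{v_k})$ encode it, so that $|x|^2=k$. Every kept $a$ is at distance at least $1/10$ from both $\pm x_{ij}/\sqrt2$. Thus every component has
$$|x^\perp|^2\ge2\big(1-|\langle a,x_{ij}/\sqrt2\rangle|\big)\ge\frac1{100}.$$
For $t\le\beta/(200\alpha k)$, this gives
$$\mathcal E_l(x)\le\alpha k-\frac\beta{100(h^2+t)}<0.$$
Proposition V.1 shows that the divergence is infinite.

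*Running time.* Apply the supposed algorithm with $\sigma^2=2$ and $\eta=\beta/(400\alpha k)$. Without a clique, (19) gives $\hat t\le2\eta$. With a clique, privacy forces $\hat t>2\eta$. Since $n=N^{O(\ln k)}$, this decides $k$-Clique in time $f'(k)N^{o(k)}$ for a computable $f'$. ∎

## VI. Conclusion

We studied how far the transport rule of [1] can be improved by efficient calibration of isotropic Gaussian noise, for explicit GMM priors and a fixed Rényi order. In unbounded dimension, no fixed percentage of its variance can be saved in the worst case unless P = NP, even on priors that need no noise. With a small slack in the budget, however, the optimal total variance admits a randomized approximation scheme in every dimension.

The degree of our scheme is $O(\eta^{-6})$, while randomized ETH excludes degree $o(\eta^{-1}/\ln\eta^{-1})$. Its constants are too large for practical use, and the lower bounds do not apply to scalar queries. The exact degree, and whether the sampling step can be derandomized, remain open.
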